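# The Limits of Own-Share Rewards in Proof of Stake Governance with Unequal Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate a delegated election can be when each representative (DRep) is paid according to her own share of the delegated stake. We use the model of Birmpas, Lazos, Markakis and Penna, whose threshold mechanism performs well under a common cost of effort, and we let the costs differ. An *own-share scheme* applies one payment function to all DReps and respects the budget at every profile of shares. We construct instances with $n$ DReps, whose convex costs differ only by a learning rate, in which a budget $B$ covers the cost of a vote that is correct with probability tending to one. Yet every equilibrium of every own-share scheme tends to a coin toss, even with budget $n^{o(1)}B$.

We then determine the worst case as $n\to\infty$. Suppose that effort is not nearly free, and that $B$ covers a committee with individually small efforts and limiting success probability $\Phi(z)$, where $\Phi$ is the normal distribution function and $z>0$ is fixed. With budget $\alpha B$, own-share schemes can guarantee success probability $\Phi\big((1+o(1))z/\sqrt{\Lambda}\big)$ and no more. Here $\Lambda=\frac{\ln n}{2\ln(\alpha\ln n)}$ if $1\le\alpha=n^{o(1)}$, and $\Lambda=\lceil 1/(2\gamma)\rceil$ if $\alpha=n^\gamma$ with $0<\gamma\le 1/2$. The impossibility holds for the best mixed equilibrium, and a one-parameter scheme tuned to the costs attains the bound in all mixed equilibria. For the pure equilibria of the threshold mechanism, the corresponding value is $\Lambda=\ln n$ at all of these budgets.

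## 1 Introduction

A central theme of epistemic social choice is that many weakly informed voters can together make a reliable decision. When information is costly, this becomes a question about payments. The budget must cover the voters' costs, and there must also be a payment rule that delivers it to the right voters.

We consider this question for governance in Proof-of-Stake (PoS) blockchains, in the model of Birmpas, Lazos, Markakis and Penna [3]. Stakeholders delegate their voting power to representatives (DReps). A DRep who works harder is more likely to vote correctly, and she also attracts more delegation. The protocol observes neither the efforts nor the correct answer, so it pays on the basis of delegation shares. It is shown in [3] that proportional sharing of the budget can reduce the election to a coin toss. The proposed remedy is Threshold$(k)$, which pays a fixed amount to each DRep whose share is at least $1/k$. Its pure equilibria are close to the best affordable committee of $k$ DReps with equal efforts.

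This guarantee assumes a common cost function. In particular, the learning curves in [3, Section 6] have an individual learning rate, which is then taken to be the same for everybody. An open community is unlikely to be so uniform. It is therefore natural to ask how much of the guarantee survives when costs differ, and whether a better payment function or a larger budget can recover the rest. We answer these questions for all *own-share schemes*, which pay each DRep a common function of her own share. Proportional sharing and Threshold$(k)$ both belong to this class.

### 1.1 Contribution

Section 2 presents the model. A committee with small efforts $x_i$ is correct with probability about $\Phi(z)$, where $z=2(\sum_i x_i^2)^{1/2}$. We compare equilibria with such a committee of total cost at most $B$. An equilibrium has *loss* $\Lambda$ if its success probability is $\Phi(z/\sqrt\Lambda)$, as if only a $1/\Lambda$ fraction of the committee's information had been collected.

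Our lower bounds come from a mismatch between information and delegation. Compare a group of DReps with a second group that is $r^2$ times larger and whose efforts are $r$ times smaller. The two groups carry the same information, but the second attracts $r$ times more delegation. Its presence dilutes the shares of the first group, and an own-share scheme cannot pay much for a small share. Section 3 shows that this already produces a coin toss in all pure equilibria for the costs $c_i(x)=i\,x^4$.

Sections 4 to 6 determine the worst-case loss, up to a factor $1+o(1)$, for fixed $z$ and $n\to\infty$. The worst case is over instances in which the benchmark efforts are at most $\ln^{-4}n$ and effort is not nearly free (Definition 2). The scheme may be tuned to the costs.

| Scheme | Budget | Worst-case loss |
|---|---|---|
| Threshold$(k)$, best $k$, pure equilibria | $\alpha B$, with $1\le\alpha\le\sqrt n$ | $\ln n$ |
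| Best own-share scheme | $\alpha B$, with $1\le \alpha=n^{o(1)}$ | $\dfrac{\ln n}{2\ln(\alpha\ln n)}$ |
| Best own-share scheme | $n^\gamma B$, with $0<\gamma\le 1/2$ | $\lceil 1/(2\gamma)\rceil$ |

The last two rows hold both for the best and for the worst mixed equilibrium. Thus, at the original budget, own-share schemes can improve the loss of Threshold$(k)$ by a factor of about $2\ln\ln n$ and no more. A bounded loss requires a polynomially larger budget, and removing the loss requires budget $n^{1/2-o(1)}B$.

For pure equilibria, the lower bound extends to every scheme that does not pay larger DReps more per unit of delegation. This includes both variants of Threshold$(k)$ in [3]. In contrast, sharing the budget in proportion to *squared* shares has loss at most $2+o(1)$ on our lower-bound instances, with no extra budget.

### 1.2 Related work

The closest work is [3], from which we take the model and the structure of the pure equilibria of Threshold$(k)$. Beccuti and Schneider [2] add strategic voting to this model. For identical DReps with linear costs, they show that no payment rule with a fixed budget keeps an accuracy advantage along symmetric equilibria of growing committees. There, accurate symmetric profiles are unaffordable. In our instances an accurate profile is affordable, no symmetry is imposed on equilibria, and the obstacle is the form of the payment rule. Caragiannis and Schwartzbach [5] consider jurors of different types, with payments based on agreement between votes and no delegation.

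A second line of work measures the cost of treating different agents alike in team contracts. Feldman, Gal-Tzur, Ponitka and Schlesinger [9] show that equal pay loses a factor $\Theta(\log n/\log\log n)$. Ding, Li and Sun [7] study the trade-off when payments may differ by a bounded ratio. Grouping agents by scale, as we do, is a standard device that also appears in this literature, and it leads to bounds of a similar shape. The restriction here is different, since an own-share scheme may pay arbitrarily unequal amounts. Its loss arises because each DRep's effort lowers the shares of the others.

Chen et al. [6] optimize anonymous rewards that depend on an agent's own absolute quality, which our protocol cannot observe. Rewards computed from a pool's own stake and pledge are studied for block production in [4]. In bin packing, functions that satisfy our budget constraint are known as dual feasible functions [8], and Lemma 2 is the elementary bound on such functions.

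On the probabilistic side, we use the optimality of log-odds weights [12]. That the Euclidean norm of the biases governs the optimal accuracy, up to constants, is shown in [11]. Sharing by squared shares is a Tullock contest [14] with exponent two, and our analysis of it is a standard deviation argument in the style of [13].

## 2 The delegation model

There are $n$ DReps and two outcomes, one of which is correct. DRep $i$ chooses an effort $x_i\in[0,1/2]$ and votes correctly with probability $1/2+x_i$, independently of the others. Her share of the delegation is
$$w_i=x_i/S,\qquad S=\sum_{j} x_j ,$$
with $\mathbf w=\mathbf 0$ if $S=0$. She receives a payment $f_i(\mathbf w)\ge0$, where $f_i$ is measurable, and her utility is $u_i=f_i(\mathbf w)-c_i(x_i)$. Each $c_i$ is continuous and strictly increasing, with $c_i(0)=0$. In [3] all the $c_i$ coincide. Our lower bounds use only costs $c_i=c/\mu_i$, where $c$ is convex and differentiable and $\mu_i$ is a learning rate.

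**Equilibria.** An *equilibrium* is a Nash equilibrium in independent mixed strategies, so pure equilibria are included. With probability one, the effort drawn by a DRep is a best response. Zero effort gives nonnegative utility, so every best response $x$ satisfies
$$c_i(x)\le \mathbb E\big[f_i(\mathbf w(x,\mathbf x_{-i}))\big]. \tag{1}$$

**Budget constraint.** A scheme has budget $R$ if $\sum_i f_i(\mathbf w)\le R$ for every $\mathbf w$. We reserve $B$ for the budget of the benchmark.

**Definition 1.** A scheme is an *own-share scheme* if $f_i(\mathbf w)=g(w_i)$ for a single function $g$. This function need not be monotone or continuous, and it may depend on $n$ and on all the costs.

**Objective.** We write $P_{succ}(\mathbf x)$ for the probability that the majority weighted by $\mathbf w$ is correct, with ties broken by a fair coin. The success probability of an equilibrium is $\mathbb E[P_{succ}(\mathbf x)]$. Let $\|\cdot\|$ be the Euclidean norm. We call $\|\mathbf x\|^2$ the *information* of $\mathbf x$, because of the following lemma, proved in Appendix A.1.

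**Lemma 1.** *There is an absolute constant $C$ such that the following hold whenever $\mathbf 0\le\mathbf y\le\mathbf x$ coordinatewise.*

*(a)* $\ \Phi(2\|\mathbf y\|)-C\sqrt{\|\mathbf y\|_\infty}\ \le\ P_{succ}(\mathbf x)\ \le\ \Phi(2\|\mathbf x\|)+C\sqrt{\|\mathbf x\|_\infty}$.

*(b)* $\ P_{succ}(\mathbf x)\ge\max\{1/2,\ 1-e^{-2\|\mathbf x\|^2}\}$.

**Optimization benchmark.** A profile $\mathbf y$ is *affordable* if $\sum_i c_i(y_i)\le B$. As in [3], $OPT$ is the optimal success probability over affordable profiles. We fix $z>0$ and write
$$Q=z^2/4,\qquad \eta=\ln^{-4}n,\qquad \varepsilon=1/\ln\ln n,\qquad H_n=\sum_{i\le n}1/i .$$

**Definition 2.** An instance is *$z$-regular* if it satisfies two conditions.

- **(R1)** Some affordable profile $\mathbf y$ has $\|\mathbf y\|^2=Q$ and $\|\mathbf y\|_\infty\le\eta$.
- **(R2)** Every DRep has $c_i(1/n)\ge B\,e^{-\ln^3 n}$.

In such an instance, an equilibrium has *loss* $\Lambda\in[0,\infty]$ if its success probability is $\Phi(z/\sqrt\Lambda)$.

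Condition (R1) gives $OPT\ge\Phi(z)-o(1)$. Its bound on individual efforts is a large-market assumption, in the spirit of [1]. Condition (R2) holds for large $n$ whenever $c_i(1/n)/B$ is bounded below by an inverse polynomial.

**Remark 1.** Asymptotic statements are for sufficiently large $n$, and their $o(1)$ terms are uniform over instances, schemes and equilibria. An additive error $O(1/\ln n)$ in the success probability changes a loss in $[1/2,2\ln n]$ only by a factor $1+o(1)$. We can therefore ignore the error terms of Lemma 1(a) for vectors whose entries are $O(\ln^{-2}n)$.

## 3 Warmup: Quartic Costs with Unequal Learning Rates

An own-share scheme does not see whether a given share is held by one DRep or by many. This limits what it can offer for that share.

**Lemma 2.** *For $n\ge2$, an own-share scheme with budget $R$ satisfies $g(w)\le 2R\max\{w,1/n\}$. Consequently, for every profile $\mathbf x$ and every DRep $i$,*
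$$f_i(\mathbf w)\sum_{i':\,x_{i'}\le x_i}x_{i'}\ \le\ 2R\,x_i. \tag{2}$$

*Proof.* Give share $w$ to $m=\min\{n-1,\lfloor 1/w\rfloor\}$ DReps and the remaining share to one more DRep. Then $m\,g(w)\le R$ and $m\ge\frac12\min\{n,1/w\}$, which proves the first claim. The sum in (2) is at most $S\min\{1,nw_i\}$, and $\max\{w_i,1/n\}\cdot\min\{1,nw_i\}=w_i$. This proves (2). ∎

We apply the lemma to the cost $x^4$ of [3, Example 1], with learning rates $\mu_i=1/i$.

**Theorem 1.** *Let $c_i(x)=i\,x^4$ and $B=H_n^{-1/2}$. Then $OPT\to1$ as $n\to\infty$. However, every pure equilibrium of every own-share scheme with budget $B$ has success probability $1/2+o(1)$.*

*Proof.* The profile with $y_i^2=H_n^{-3/4}/i$ costs exactly $B$ and has information $H_n^{1/4}$. Hence $OPT\to1$ by Lemma 1(b).

Let $\mathbf x$ be a pure equilibrium. We may assume $S>0$. Put $\rho=2B$ and $m=S^2/\sqrt\rho$. By (1) and Lemma 2, each DRep satisfies $i\,x_i^4\le\rho/n$ or $i\,x_i^3\le\rho/S$.

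- Those who satisfy the first inequality have total information at most $\sqrt{\rho/n}\sum_{i\le n} i^{-1/2}\le2\sqrt\rho$.
- The remaining DReps with $i\le m$ have total information at most $(\rho/S)^{2/3}\cdot3m^{1/3}=3\sqrt\rho$.
- The remaining DReps with $i>m$ have $x_i\le\sqrt\rho/S$, so their total information is at most $\sqrt\rho$.

Thus $\|\mathbf x\|^2\le6\sqrt\rho\to0$, and Lemma 1 completes the proof. ∎

## 4 A Lower Bound for Own-Share Schemes

We now strengthen the example so that it covers mixed equilibria and larger budgets, and so that its loss is as large as possible. The cost function will depend on $n$.

### 4.1 Only one class of DReps can contribute

**Theorem 2.** *Let $1\le\alpha\le\sqrt n$, and let $1\le L\le\ln n$ be an integer with*
$$(2\alpha L/\varepsilon)^{L-1}\le\sqrt n/\ln^5n. \tag{3}$$
*There is a $z$-regular instance in which every equilibrium of every own-share scheme with budget $\alpha B$ has loss at least $(1-o(1))L$. Its costs are $c_i=c/\mu_i$, with $c$ convex and differentiable and at most $L+1$ distinct learning rates.*

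*Proof idea.* The full proof is in Appendix A.2. There are $L$ classes, each able to supply information $Q/L$ at cost at most $B/L$. From one class to the next, the size grows by a factor $r^2$ and the individual effort shrinks by a factor $r$, where $r\approx\alpha L/\varepsilon$.

Consider the first class in which somebody makes a significant effort. Her payment must cover her cost, so (2) bounds the total effort of all later classes. Their individual efforts are so small that this total carries only $O(\varepsilon Q/L)$ information. In a mixed equilibrium, independence allows us to replace the total by its expectation. ∎

### 4.2 Variants of Threshold$(k)$

The two variants in [3, Section 4.2] divide the whole budget among the DReps who reach the threshold, either equally or proportionally. They are not own-share schemes, but they are covered by the next definition with $\kappa=1$.

**Definition 3.** A scheme has *premium at most* $\kappa\ge1$ if $f_i(\mathbf w)/w_i\le\kappa\, f_{i'}(\mathbf w)/w_{i'}$ whenever $0<w_{i'}\le w_i$ and $f_{i'}(\mathbf w)>0$.

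**Corollary 1.** *In the instance of Theorem 2, consider any scheme with budget $R$ and premium at most $\kappa$, where $\kappa R\le\alpha B$. Every pure equilibrium has loss at least $(1-o(1))L$.*

*Proof.* In a pure equilibrium, every DRep with positive effort is paid. Summing the inequality of Definition 3 over $i'$ gives $f_i\sum_{i':x_{i'}\le x_i}x_{i'}\le\alpha B\,x_i$. For a pure equilibrium, the proof of Theorem 2 uses only (1), the bound $f_i\le\alpha B$, and inequality (2) at the equilibrium profile. It therefore applies unchanged. ∎

Thus, to have pure equilibria of bounded loss with budget $B$ on all regular instances, schemes must sometimes pay large DReps $n^{\Omega(1)}$ times more per unit of delegation than small ones.

## 5 Candidate Mechanisms

We turn to positive results. Given the profile $\mathbf y$ of (R1), call DRep $i$ *efficient* if
$$c_i(y_i)\le \frac{B\,y_i^2}{\varepsilon Q}. \tag{4}$$
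Since $\mathbf y$ is affordable, the other DReps carry information at most $\varepsilon Q$. The efficient DReps therefore carry at least $(1-\varepsilon)Q$.

### 5.1 Equilibria under the Threshold$(k)$ mechanism

With budget $R$, this mechanism pays $R/k$ for a share of at least $1/k$, and nothing otherwise.

**Theorem 3.** *Let $B\le R\le\sqrt n\,B$.*

*(a) In every $z$-regular instance there is a $k$ such that Threshold$(k)$ has a pure equilibrium, and all its pure equilibria have loss at most $(1+o(1))\ln n$.*

*(b) There is a $z$-regular instance, with costs $x^\beta/\mu_i$ and $\beta=\ln^{3/2}n$, in which for every $k$ all pure equilibria have loss at least $(1-o(1))\ln n$.*

The proof is in Appendix A.3. A larger budget does not help in the worst case, because all active DReps exert the same effort and the weakest of them limits it.

### 5.2 Equilibria under the Ramp$(\theta)$ mechanism

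To use DReps of different strengths together, we pay proportionally above a threshold. For $0<\theta\le1/2$, let Ramp$(\theta)$ be the own-share scheme
$$g(w)=\begin{cases}0&\text{if } w\le\theta,\\ 2R(w-\theta)&\text{if }\theta\le w\le2\theta,\\ Rw&\text{if } w\ge2\theta.\end{cases}$$
It has budget $R$ because $g(w)\le Rw$. The next lemma, proved in Appendix A.4, shows that it has an equilibrium, which may be mixed.

**Lemma 3.** *Let $n\ge2$. Suppose that a scheme with budget $R>0$ is continuous on the simplex, pays $0$ for share $0$, and pays $R$ for share $1$. Then it has an equilibrium.*

**Theorem 4.** *Let $1\le\alpha\le\sqrt n$, and let $1\le L\le\ln n$ be an integer with*
$$(\varepsilon^3\alpha L)^L\ge\sqrt n/\ln^3n. \tag{5}$$
*In every $z$-regular instance there is a $\theta$ such that all equilibria of Ramp$(\theta)$ with budget $\alpha B$ have loss at most $(1+o(1))L$.*

*Proof idea.* The full proof is in Appendix A.5. We cover the relevant efforts of $\mathbf y$ by $L$ intervals of ratio $\varepsilon^3\alpha L$, and target the interval with the most information. If the expected total effort in an equilibrium is small, then shares are cheap to obtain, and each targeted DRep exerts at least almost her benchmark effort. If the total is large, the threshold ensures that it consists mostly of efforts that are not too small. A large total then implies enough information, whoever supplies it. ∎

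The theorem does not require convex costs. Condition (R2) is used only for mixed equilibria.

### 5.3 Beyond own-share schemes

The loss in Theorem 2 is not an unavoidable consequence of paying by delegation. Consider *quadratic sharing*, which pays $f_i(\mathbf w)=B\,w_i^2/\sum_jw_j^2$, and nothing if $\mathbf w=\mathbf 0$. It has an equilibrium by Lemma 3.

**Theorem 5.** *For every instance and every affordable $\mathbf y$, each equilibrium of quadratic sharing fails with probability at most $\exp\big(\frac38-\frac34\|\mathbf y\|^2\big)$. In the instance of Theorem 2, each equilibrium has loss at most $2+o(1)$.*

The proof is in Appendix A.6.

## 6 The Optimal Trade-off Between Budget and Accuracy

Conditions (3) and (5) meet, which gives our main result.

**Theorem 6.** *Fix $z>0$, let $\alpha=\alpha(n)$, and define*
$$\Lambda=\begin{cases}\dfrac{\ln n}{2\ln(\alpha\ln n)}&\text{if }1\le\alpha=n^{o(1)},\\[3mm] \lceil1/(2\gamma)\rceil&\text{if }\alpha=n^\gamma\text{ for a fixed }\gamma\in(0,1/2].\end{cases}$$

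*(a) There are $z$-regular instances, with convex costs that differ only by a learning rate, in which every equilibrium of every own-share scheme with budget $\alpha B$ has loss at least $(1-o(1))\Lambda$.*

*(b) In every $z$-regular instance, some Ramp$(\theta)$ with budget $\alpha B$ has an equilibrium, and all its equilibria have loss at most $(1+o(1))\Lambda$.*

*Proof.* If $\alpha=n^\gamma$, take $L=\Lambda$. Then $\gamma(L-1)<1/2\le\gamma L$, and $\varepsilon^{3L}\ge\ln^{-3}n$ for large $n$. So (3) and (5) both hold, and Theorems 2 and 4 apply.

If $\alpha=n^{o(1)}$, put $\lambda=\ln(\alpha\ln n)$. Then $\ln\ln n\le\lambda=o(\ln n)$, so $\Lambda\to\infty$ and $\Lambda=o(\ln n)$. For $L=\Theta(\Lambda)$ we have $\ln(\alpha L)=\lambda-\ln\lambda+O(1)$ and $\ln(1/\varepsilon)=o(\lambda)$. The left sides of (3) and (5) are therefore both $n^{(1+o(1))L/(2\Lambda)}$. For each fixed $\delta\in(0,1)$, condition (3) holds with $L=\lfloor(1-\delta)\Lambda\rfloor$ and condition (5) holds with $L=\lceil(1+\delta)\Lambda\rceil$. Apply Theorems 2 and 4, and let $\delta$ tend to zero slowly. ∎

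**Corollary 2.** *For every sequence $1\le\alpha=n^{o(1)}$, there are instances with convex costs that differ only by a learning rate such that:*

- *$OPT\to1$, and all equilibria of quadratic sharing with budget $B$ have success probability $1-o(1)$;*
- *all equilibria of all own-share schemes with budget $\alpha B$ have success probability $1/2+o(1)$.*

*Proof.* For each fixed $z$, Theorem 6(a) gives the second property, because $\Lambda\to\infty$. It therefore still holds if $z$ tends to infinity slowly enough. The first property then follows from Lemma 1(b) and Theorem 5. ∎

## 7 Conclusions

The common cost function is essential to the guarantee of Threshold$(k)$. Once learning rates differ, no own-share scheme has a bounded worst-case loss without a polynomially larger budget, and Ramp$(\theta)$ attains the best trade-off on regular instances. Quadratic sharing escapes the lower bound by favoring large DReps. Corollary 1 shows that, for pure equilibria, such a premium is the only alternative to a larger budget.

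Our bounds are asymptotic, and the error terms in our proofs decay slowly. We leave open the loss for moderate $n$, and the loss for the specific S-shaped learning curves of [3].

## A Appendix with Omitted Proofs

### A.1 Proof of Lemma 1

Let $\xi_i\in\{-1,1\}$ be independent with means $b_i\ge0$, where $\xi_i=1$ denotes a correct vote. For nonnegative weights $\mathbf a$, put
$$P(\mathbf a;\mathbf b)=\Pr\Big[\sum_i a_i\xi_i>0\Big]+\tfrac12\Pr\Big[\sum_i a_i\xi_i=0\Big].$$
This is nondecreasing in $\mathbf b$, and $P_{succ}(\mathbf x)=P(\mathbf x;2\mathbf x)\ge P(\mathbf x;\mathbf 0)=1/2$. The sum $\sum_i x_i\xi_i$ has mean $2\|\mathbf x\|^2$ when $\mathbf b=2\mathbf x$. Hoeffding's inequality then gives the rest of part (b).

**Monotonicity.** Let $P^*(\mathbf b)$ be the best success probability of any decision rule when the two outcomes are equally likely a priori. It is nondecreasing in $\mathbf b$, since a rule can add noise to a vote. It is attained by the likelihood-ratio rule, which is the majority with weights $\ln\frac{1+b_i}{1-b_i}$ [12]. For $b_i=\tanh 2x_i$, these weights equal $4x_i$. Hence
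$$P_{succ}(\mathbf x)\ge P(\mathbf x;\tanh2\mathbf x)=P^*(\tanh2\mathbf x)\ge P^*(\tanh2\mathbf y)=P(\mathbf y;\tanh2\mathbf y).$$

**Normal approximation.** Write $s=\|\mathbf a\|$ and $h=\|\mathbf a\|_\infty$. For part (a), it remains to prove that
$$|P(\mathbf a;\mathbf b)-\Phi(2s)|=O(\sqrt h)\qquad\text{for }\mathbf b\in\{2\mathbf a,\ \tanh2\mathbf a\}.$$
We may assume $0<h\le1/4$.

Suppose that $s\ge\sqrt h$. The sum $\sum_i a_i\xi_i$ has mean $M=2s^2(1+O(h^2))$ and variance $v=s^2(1+O(h^2))\ge\frac34s^2$. Each summand is within $2h$ of its mean. By the Berry–Esseen theorem, the distribution function of the standardized sum is uniformly within $O(h/s)=O(\sqrt h)$ of $\Phi$. Thus $P(\mathbf a;\mathbf b)=\Phi(M/\sqrt v)+O(\sqrt h)$. Since $t\,\Phi'(t)$ is bounded, $\Phi(M/\sqrt v)=\Phi(2s)+O(h^2)$.

Suppose that $s<\sqrt h$. The votes have density $\prod_i(1+b_i\xi_i)$ with respect to the uniform distribution. By Cauchy–Schwarz, their total variation distance from uniform is at most $\frac12\big(\prod_i(1+b_i^2)-1\big)^{1/2}=O(s)$. So both $P(\mathbf a;\mathbf b)$ and $\Phi(2s)$ equal $1/2+O(\sqrt h)$. ∎

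### A.2 Proof of Theorem 2

**The instance.** Put $R=\alpha B$, $q=Q/L$, $r=\lceil\alpha L/\varepsilon\rceil$ and $m=\lceil Q/\eta^2\rceil$. For $j=1,\dots,L$, define
$$n_j=m\,r^{2(j-1)},\qquad t_j=\sqrt{q/n_j},\qquad a_j=\frac{B}{L\,n_jt_j},$$
and let $t_{L+1}=0$. Then $t_1\le\eta$ and $t_{j+1}\le t_j/r$. Class $j$ consists of $n_j$ DReps. By (3), $\sum_jn_j\le2n_L\le2mn/\ln^{10}n\le n$. We call the remaining DReps *idle*.

For $t\ge0$, let $\psi_t(x)=(x-t)^2/x$ if $x>t$, and $\psi_t(x)=0$ otherwise. This function is convex and differentiable on $[0,1/2]$. It satisfies $\psi_t(x)\le x$ everywhere, $\psi_t(x)\ge x/4$ for $x\ge2t$, and $\psi_0(x)=x$. With $K=n^5$, define the convex and strictly increasing function
$$c(x)=\sum_{l=1}^{L+1}K^{-l}\psi_{t_l}(x).$$
A member of class $j$ has cost $c_i=\frac12a_jK^{j+1}c$. An idle DRep has cost $c_i=nB\,c/c(1/n)$.

For a member $i$ of class $j$ we have
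$$c_i(t_j)\le a_jt_j=\frac{B}{Ln_j}, \tag{6}$$
$$c_i(x)\ge a_jx/8\qquad\text{for }x\ge2t_{j+1}, \tag{7}$$
$$c_i\big((1+1/n)t_j\big)\ge\frac{a_jKt_j}{4n^2}\ge\frac{Bn^2}{4L}>R. \tag{8}$$
Inequality (6) holds because only the terms with $l>j$ are nonzero at $t_j$. Inequalities (7) and (8) follow from the terms $l=j+1$ and $l=j$, respectively.

Let each member of class $j$ exert effort $t_j$, and let idle DReps exert none. By (6), this profile satisfies (R1). For class members, the term $l=L+1$ gives $c_i(1/n)\ge Bn^{-5L-3}$. Since $L\le\ln n$, condition (R2) holds too.

**Equilibria.** Fix an own-share scheme with budget $R$ and an equilibrium. By (1) and (8), efforts in class $j$ are almost surely at most $(1+1/n)t_j$. Idle DReps exert less than $1/n$, so they contribute at most $1/n$ to $\mathbb E\|\mathbf x\|^2$. In particular, $\|\mathbf x\|_\infty\le2\eta$ almost surely.

Call class $j$ *active* if one of its members exerts more than $2t_{j+1}$ with positive probability. A class that is not active contributes at most $4n_jt_{j+1}^2\le4q/r^2$. If there is an active class, let $j$ be the first one. It contributes at most $(1+1/n)^2q$.

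It remains to bound the classes after $j$. Let $T$ be their total effort, and suppose that $\bar T=\mathbb ET>0$. Some member $i$ of class $j$ has a best response $x>2t_{j+1}$. Every effort counted in $T$ is at most $2t_{j+1}<x$. By (2), the payment of $i$ when she plays $x$ is at most $\min\{R,2Rx/T\}$.

Independence gives $\operatorname{Var}T\le x\bar T$, so $\Pr[T<\bar T/2]\le4x/\bar T$ by Chebyshev's inequality. Combining this with (1) and (7),
$$\frac{a_jx}{8}\le c_i(x)\le\frac{4Rx}{\bar T}+R\cdot\frac{4x}{\bar T}.$$
Hence $\bar T\le64R/a_j=64\alpha Ln_jt_j$. The classes after $j$ therefore contribute at most
$$2t_{j+1}\bar T\le128\,\alpha Lq/r\le128\,\varepsilon q.$$

Adding all contributions gives
$$\mathbb E\|\mathbf x\|^2\le q\big((1+1/n)^2+128\varepsilon+4L/r^2\big)+1/n=(1+o(1))\,Q/L.$$
The function $v\mapsto\Phi(2\sqrt v)$ is concave. Lemma 1(a), Jensen's inequality and Remark 1 now show that the loss is at least $(1-o(1))L$. ∎

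### A.3 Proof of Theorem 3

We first recall an argument from [3, Theorem 3], which does not need a common cost. In a pure equilibrium somebody exerts positive effort, since otherwise a tiny effort would be profitable. Each such active DRep is paid, and so has share at least $1/k$. If fewer than $k$ DReps were active, the one with the largest share could lower her effort and remain paid. Hence exactly $k$ are active, with a common effort $x$.

A pure equilibrium exists for $2\le k\le n$. Let $\bar x_i$ be the largest effort in $[0,1/2]$ that costs DRep $i$ at most $R/k$. Let $k$ DReps with the largest values $\bar x_i$ all play the $k$-th largest value $x$, and let the others play zero. An active DRep has nonnegative utility, loses her payment by lowering her effort, and gains nothing by raising it. An outsider $i$ needs effort at least $kx/(k-1)>\bar x_i$ to be paid, which is infeasible or unprofitable.

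**Part (a).** Number the efficient DReps so that $y_1\ge y_2\ge\cdots$, and let $m$ maximize $my_m^2$. Then $y_i^2\le my_m^2/i$ for every efficient $i$. Summing gives $my_m^2\ge q$, where $q=(1-\varepsilon)Q/H_n$. Choose
$$k=\lfloor(1-\varepsilon)q/y_m^2\rfloor-1 .$$
Since $y_m\le\eta$, we have $k\to\infty$ and $(1-o(1))q\le ky_m^2\le q$.

At least $(1-\varepsilon)m\ge k+1$ indices lie in $[\varepsilon m,m]$. Each of them has $y_m^2\le y_i^2\le y_m^2/\varepsilon$. By (4),
$$c_i(y_m)\le\frac{By_m^2}{\varepsilon^2Q}\le\frac{B}{k\,\varepsilon^2H_n}<\frac Rk .$$
In a pure equilibrium one of these DReps is inactive. She would profit from playing $y_m$ unless $x>(1-1/k)y_m$. So $k$ DReps exert at least $(1-1/k)y_m$. The vector of these lower bounds has information $(1-o(1))Q/\ln n$, and Lemma 1(a) proves the claim.

**Part (b).** Let $m=\lceil Q/\eta^2\rceil$, and index the DReps by $i=m+1,\dots,m+n$. Let $H=\sum_i1/i=(1-o(1))\ln n$, and put
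$$y_i=\sqrt{\frac{Q}{iH}},\qquad c_i(x)=\frac{B}{iH}\Big(\frac{x}{y_i}\Big)^\beta .$$
The profile $\mathbf y$ satisfies (R1). Also $c_i(1/n)\ge Bn^{-\beta-2}$, which gives (R2).

In a pure equilibrium, some active DRep has index $i\ge k$. Her cost is at most $R$, so $x\le n^{3/\beta}y_i=(1+o(1))y_i$. Thus $x\le2\eta$ and $kx^2\le(1+o(1))Q/\ln n$. Lemma 1(a) completes the proof. ∎

### A.4 Proof of Lemma 3

Glicksberg's theorem [10] states that a game with finitely many players, compact metric strategy spaces and continuous payoffs has a mixed equilibrium. Our payoffs are discontinuous only at $\mathbf x=\mathbf 0$.

For each positive integer $\nu$, multiply all payments by $\min\{1,\nu S\}$. The resulting game is continuous, so it has an equilibrium $\sigma^\nu$, with utilities $v_i^\nu\in[0,R]$. Along a subsequence, $\sigma_i^\nu\to\sigma_i$ weakly and $v_i^\nu\to v_i$ for every $i$.

For a fixed effort $x>0$ and $\nu\ge1/x$, the modified payoff from playing $x$ equals the continuous function $u_i(x,\cdot)$. Hence
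$$u_i(x,\sigma_{-i})\le v_i, \tag{9}$$
and this also holds for $x=0$.

Let $p_i=\sigma_i(\{0\})$ and $p=\prod_ip_i$. Suppose that $p=0$. The modified payoffs are uniformly bounded, and outside any neighborhood of $\mathbf 0$ they eventually equal $u_i$. Weak convergence then gives $v_i=u_i(\sigma)$, so $\sigma$ is an equilibrium by (9).

It remains to exclude $p>0$. In that case, letting $x\downarrow0$ in (9) gives $v_i\ge Rp/p_i$. Let $\omega(s)$ be the largest payment that any DRep can receive with share at most $s$. By continuity, $\omega(s)\to0$ as $s\to0$. Fix $\delta>0$. Almost every effort under $\sigma_i^\nu$ earns utility $v_i^\nu$, so
$$\sum_iv_i^\nu\,\sigma_i^\nu\big([0,\delta)\big)\le\mathbb E_{\sigma^\nu}\sum_if_i(\mathbf w)\mathbf 1\{x_i<\delta\}\le R\Pr_{\sigma^\nu}\big[S\le\sqrt\delta\big]+n\,\omega(\sqrt\delta).$$
The set $[0,\delta)$ is relatively open, and $\{S\le\sqrt\delta\}$ is closed. Letting $\nu\to\infty$ and then $\delta\to0$ yields $\sum_iv_ip_i\le Rp$. The left side is at least $nRp$, a contradiction. ∎

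### A.5 Proof of Theorem 4

**Choice of the threshold.** Put $R=\alpha B$, $q=Q/L$ and $W=\varepsilon^3\alpha L$. By (5), $W>1$ and $\eta W^{-L}\le1/(\sqrt n\ln n)$. So the DReps with $y_i\le\eta W^{-L}$ carry information at most $\ln^{-2}n$.

All other entries of $\mathbf y$ lie in the $L$ intervals $(\eta W^{-j},\eta W^{1-j}]$, for $j=1,\dots,L$. For one of these intervals, say $(\tau,W\tau]$, the set $A$ of efficient DReps with $y_i\in(\tau,W\tau]$ satisfies
$$\sum_{i\in A}y_i^2\ge(1-o(1))\,q. \tag{10}$$
Define
$$D=\frac{96q}{\tau},\qquad\theta=\frac{\tau}{6D}.$$
Since $W\tau\le\eta$, we have $D\ge96Q\varepsilon^3\alpha\ln^4n\ge8\ln^3n$. In particular, $2\theta\le\tau<1$. For $i\in A$, inequality (4) gives
$$c_i(y_i)\le\frac{BW\tau\,y_i}{\varepsilon Q}=\frac{96\,\varepsilon^2R\,y_i}{D}. \tag{11}$$
Fix an equilibrium of Ramp$(\theta)$, and let $\bar S=\mathbb ES$.

**Case 1: $\bar S\le D$.** Fix $i\in A$, and let $T$ be the total effort of the other DReps. We claim that $\Pr[T<y_i]\le1/4$.

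Suppose not, and let $i'\in A\setminus\{i\}$ deviate to $y_{i'}$. With probability at least $1/4$, the total effort is then at most $y_{i'}+y_i+1/2\le1$. On this event her share is at least $y_{i'}\ge2\theta$. Her equilibrium utility is therefore at least $Ry_{i'}/4-c_{i'}(y_{i'})$.

Equilibrium utilities are nonnegative and sum to at most $R$, and the total cost of $\mathbf y$ is at most $B\le R$. It follows that $\sum_{i'\in A\setminus\{i\}}y_{i'}\le8$. But (10) gives $\sum_{i'\in A}y_{i'}\ge(1-o(1))q/\eta\to\infty$. This proves the claim.

Markov's inequality gives $\Pr[T>2D]\le1/2$. So the event $\mathcal E=\{y_i\le T\le2D\}$ has probability at least $1/4$. On $\mathcal E$, the effort $y_i$ obtains a share of at least $\tau/(3D)=2\theta$ and is paid proportionally.

Now let $x\le(1-\varepsilon)y_i$. Raising the effort from $x$ to $y_i$ never lowers the payment. On $\mathcal E$, it raises the payment by at least
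$$R\Big(\frac{y_i}{y_i+T}-\frac{x}{x+T}\Big)=\frac{R(y_i-x)T}{(y_i+T)(x+T)}\ge\frac{\varepsilon Ry_i}{4T}\ge\frac{\varepsilon Ry_i}{8D}.$$
The expected gain is at least $\varepsilon Ry_i/(32D)$. By (11), this exceeds $c_i(y_i)$ for large $n$, so $x$ is not a best response.

Thus, almost surely, $x_i\ge(1-\varepsilon)y_i$ for all $i\in A$. By (10) and Lemma 1(a), the loss is at most $(1+o(1))L$.

**Case 2: $\bar S>D$.** By the Chernoff bound, a sum of independent $[0,1]$-valued variables with mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$. Applying this to $2S$ gives
$$\Pr[S\le\bar S/2]\le e^{-\bar S/4}\le e^{-2\ln^3n}. \tag{12}$$

Consider any DRep $i$ and an effort $x$ with $1/n\le x\le\tau/24$. This effort is paid only if the total effort $T$ of the others satisfies $T<x/\theta\le D/4$. That event implies $S\le T+1/2\le\bar S/2$ in the equilibrium profile. By (12) and (R2), the expected payment for $x$ is at most
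$$Re^{-2\ln^3n}<Be^{-\ln^3n}\le c_i(x).$$
By (1), $x$ is not a best response. So, almost surely, each effort is below $1/n$ or above $\tau/24$.

The efforts below $1/n$ sum to at most $1$. Outside the event in (12), the efforts above $\tau/24$ therefore sum to at least $D/2-1\ge D/4$. Put $y_i'=\min\{x_i,\sqrt\tau\}$. Whenever $x_i>\tau/24$, we have $(y_i')^2\ge\tau x_i/24$. Hence
$$\|\mathbf y'\|^2\ge\frac{\tau D}{96}=q,\qquad\|\mathbf y'\|_\infty\le\sqrt\eta=\ln^{-2}n.$$
Lemma 1(a) and (12) show that the success probability is at least $\Phi(2\sqrt q)-O(1/\ln n)$. By Remark 1, the loss is at most $(1+o(1))L$. ∎
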